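\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm,float,algorithmic}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\mathrm{tr}}

\title{CI-RIP without Independence: Reusing a Single Batch in Generalized
Factorization Machines and Rank-One Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass solvers for the generalized Factorization Machine (gFM) draw a new
batch at every iteration, because their isometry condition, CI-RIP, applies
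only to matrices independent of the data. We ask how much dependence one
Gaussian batch in dimension $d$ tolerates when the update rule is arbitrary.
If an algorithm computes exact matrix-vector products along $r\le d^{c}$
adaptively chosen directions, then after $\widetilde O(rd)$ instances
everything it computes agrees with a genuine RIP operator. This is optimal up
to logarithms, even for directions fixed in advance. If the algorithm also sees
whole $d\times d$ moment matrices and the projections of individual instances,
then $\widetilde O(r^{8}d)$ instances suffice. No continuity, stability or added
noise is required. As an application, singular value projection by power
iteration converges linearly to a rank-$k$ gFM on one batch of
$\widetilde O(kd)$ instances. Conversely, $\widetilde O(n^2/d^2)$ directions
are enough to destroy the isometry of a batch of size $n$.
\end{abstract}

\section{Introduction}

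Much of the theory of non-convex matrix recovery rests on the Restricted
Isometry Property (RIP). It holds for all low rank matrices at once, so one
never has to ask how the iterates depend on the data
\citep{jain2010,tu2016}. Rank-one measurements do not have this property
\citep{cai2015}. To learn the generalized Factorization Machine (gFM), which
adds a linear term to such measurements, \citet{lin2016} introduced the
Conditionally Independent RIP (CI-RIP). It holds for a matrix that is
independent of the sensing operator. They secure independence by drawing a new
batch for each update, and they remark that the condition usually fails for
batch methods. Later work on gFM improves the dependence on the rank but keeps
the resampling \citep{lin2017,lin2019}.

Is the independence needed? More precisely, how long can an \emph{arbitrary}
algorithm work with one batch before it can produce a matrix on which the
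isometry fails?

The known ways to avoid resampling are tied to particular methods. Convex
programs \citep{cai2015,kueng2017} and a modified hard thresholding
\citep{foucart2019} recover a rank-$k$ matrix from $O(kd)$ rank-one
measurements, and \citet{mcrae2026} proves a benign landscape for asymmetric
ones. Closest to our question are leave-one-out analyses, which show that
gradient descent stays incoherent with the instances
\citep{ma2020,li2021,han2025}. They compare two nearby runs and therefore need
a stable update. For example, the bound of \citet{han2025} grows exponentially
with the number of steps unless more is known about the dynamics. Gaussian
conditioning \citep{bolthausen2014,bayati2011} covers a class of Lipschitz
first order methods for a bounded number of steps \citep{celentano2020}. It also
covers tensor power iteration for polynomially many steps when
$d^{3/2}\ll n\ll d^2$ \citep{wu2023}. Adaptive data analysis does allow an
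arbitrary analyst, but protects the data by adding noise to the answers
\citep{dwork2015}.

We show that this incoherence is a property of the batch and owes nothing to
the update rule. We count only the number $r$ of directions in $\R^d$ that the
algorithm explores. For algorithms built from matrix-vector products,
$n=\widetilde O(rd)$ instances make the whole explored subspace nearly
isometric, provided $r\le d^c$. For algorithms that use entire moment
matrices, such as exact SVD, exact alternating least squares and Newton's
method, $\widetilde O(r^8d)$ instances suffice. In both cases the moment
estimates at the iterates coincide with those of an RIP operator, so
deterministic guarantees proved under RIP transfer without any new
probabilistic work. The idea is that the other instances hide any single one,
even when the answers are exact. We make this rigorous by moving one instance
and adjusting the others so that no answer changes.

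Section 2 sets up the model and explains why standard tools fall short.
Section 3 states the main results and applies them to a single-batch solver.
Section 4 presents the analysis and shows that a long enough exploration breaks
the isometry. Section 5 concludes.

\section{gFM on a Reused Batch}

Let $X=[x_1,\dots,x_n]\in\R^{d\times n}$ have independent standard Gaussian
entries. Put $\cA(M)=(x_i^\top Mx_i)_{i\le n}$, with adjoint
$\cA'(e)=\sum_ie_ix_ix_i^\top$. The gFM labels are
\[
y=X^\top w^*+\cA(M^*),
\]
where $w^*$ and the symmetric rank-$k$ matrix $M^*$ are fixed. A
\emph{parameter} is a pair $\theta=(w,M)$ with $M$ symmetric, and its rank is
the rank of $M$. Define
\[
\langle\theta,\theta'\rangle=w^\top w'+2\,\tr(MM'),\qquad
\varphi(x)=\big(x,\tfrac12(xx^\top-I)\big),\qquad
f_\theta(x)=\langle\theta,\varphi(x)\rangle .
\]
Then $Ef_\theta=0$ and $Ef_\theta f_{\theta'}=\langle\theta,\theta'\rangle$.
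We absorb the trace shift of \citet{lin2016} by centering. With
$e=(I-\frac1n\mathbf{1}\mathbf{1}^\top)(X^\top w+\cA(M))$, let
\[
\cB\theta=e/\sqrt n,\qquad
\cH\theta=\cB'\cB\theta=\big(\tfrac1nXe,\ \tfrac1{2n}\cA'(e)\big).
\]
Thus $\langle\theta',\cH\theta\rangle$ is the sample covariance of $f_\theta$
and $f_{\theta'}$, and $\cH(\theta-\theta^*)$ is the gradient of the centered
least squares loss.

\begin{defn}[Exploration]
An \emph{exploration} of length $r$ chooses orthonormal vectors
$v_1,\dots,v_r\in\R^d$ in turn. With $V_t=[v_1,\dots,v_t]$, the vector
$v_{t+1}$ is any Borel function of an independent random seed, of $V_t$, and of
a report $R(V_t)$. Write $\hat x_i=(x_i,1)$. We consider two reports.
\begin{itemize}
\item The \emph{vector report} of degree $D\ge3$ lists
$\sum_ig(V^\top x_i)\hat x_i$ for all monomials $g$ of degree at most $D$.
\item The \emph{matrix report} lists $X^\top V$, and
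$\sum_ig(V^\top x_i)\hat x_i\hat x_i^\top$ for all monomials $g$ of degree at
most $2$.
\end{itemize}
A parameter $(w,M)$ is \emph{explored} if $w$ and the columns of $M$ lie in the
span of $V_r$.
\end{defn}

All numbers are exact and computation is free. To view a solver as an
exploration, spend the first $k+1$ directions on $\theta^*=(w^*,M^*)$, and then
add each vector the solver uses by Gram--Schmidt. Every residual is then a
quadratic polynomial in $V^\top x_i$. The vector report with $D=3$ supplies
losses, gradients of the factorized loss, line searches and products
$\cA'(e)v$. Larger $D$ arises for polynomial networks of higher order. The
matrix report also supplies $\cH\theta$ itself, the Hessian of the factorized
loss and each individual residual. In particular, $T$ steps of the algorithm of
\citet{lin2016} on one batch form an exploration with matrix reports and
$r=O(kT)$. Gaussian label noise can be included as one more coordinate of
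$x_i$.

We write $L=\log n$. The constants $C$ (large) and $c$ (small) depend at most
on $D$ and may change from line to line. The notation $\widetilde O$ hides
logarithmic factors. For matrices, $\|\cdot\|$ is the spectral norm and
$\sigma_j(\cdot)$ is the $j$-th singular value. We put
$\sigma_k^*=\sigma_k(M^*)$.

\subsection{Obstacles to Reusing a Batch}

Uniform convergence is not available. For $u=x_1/\|x_1\|$ we have
$\frac1n\|\cA(uu^\top)\|^2\gtrsim d^2/n$, whereas a fixed unit vector gives
about $3$. We must show that such vectors cannot be found. Counting bits does
not show this, since a single gradient already has as many coordinates as
$x_1$. Leave-one-out comparisons do not apply either. A discontinuous rule may
react to the last digit of an answer, after which the two runs are unrelated.

Gaussian conditioning alone is also insufficient. It handles linear
observations of $X$, and the matrix report is quadratic in the unexplored
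coordinates. For vector reports it treats $X^\top V$ as known. An algorithm
with that knowledge could aim a cubic weight at $V^\top x_1$ and obtain a
direction whose inner product with $x_1$ is about $\sqrt{r^3d/n}$. A bound
linear in $r$ has to use the fact that only sums are reported.

\section{Single-Batch gFM}

We first state guarantees that hold for every algorithm, and then apply them
to a concrete one. The property we want is
\begin{equation}\label{eq:rip}
|\langle\theta',(\cH-I)\theta\rangle|\le\delta_k\|\theta\|\|\theta'\|
\quad\begin{array}{l}
\text{for all explored $\theta$ of rank at most $k$}\\
\text{and all $\theta'$ of rank at most $k$.}
\end{array}
\end{equation}
The test parameter $\theta'$ need not be explored.

\begin{thm}\label{thm:vector}
Consider any exploration of length $r$ with vector reports of degree $D$.
Suppose $n\ge CrdL^D$ and $d\ge C(rL)^C$. With probability at least $1-1/n$,
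Eq.~\eqref{eq:rip} holds for every $1\le k\le r$ with
\[
\delta_k=C\Big(\sqrt{kdL^3/n}+rdL/n\Big).
\]
\end{thm}

\begin{thm}\label{thm:matrix}
Consider any exploration of length $r$ with matrix reports. Suppose
$n\ge C(rL)^8d$ and $d\ge CL^2$. With probability at least $1-1/n$,
Eq.~\eqref{eq:rip} holds for every $1\le k\le r$ with
$\delta_k=Cr\sqrt{kdL^3/n}$.
\end{thm}

The size $n\approx rd$ in Theorem~\ref{thm:vector} is needed even when $V_r$
is fixed and $k=1$. Take $\theta=(0,uu^\top)$ and $\theta'=(0,u'u'^\top)$ for
the unit vectors $u\propto V_rV_r^\top x_1$ and $u'\propto x_1$. The first
instance contributes about $rd/n$ to $\langle\theta',\cH\theta\rangle$. The
others are independent of $\theta,\theta'$ and contribute
$\langle\theta,\theta'\rangle+O(n^{-1/2})$. So adaptivity raises the required
sample size by at most a logarithmic factor.

\begin{cor}\label{cor:transfer}
In the setting of either theorem, suppose $\delta_r\le1/2$. With probability at
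least $1-2/n$ the following hold.

(i) There is a linear operator $\widetilde\cB$ such that
$\widetilde\cB'\widetilde\cB\theta=\cH\theta$ for every explored $\theta$, and
$\big|\|\widetilde\cB\theta\|^2-\|\theta\|^2\big|\le C\delta_r\|\theta\|^2$ for
every $\theta$ of rank at most $r$, explored or not.

(ii) Every explored $M$ of rank at most $k$ satisfies the shifted CI-RIP
\[
\Big\|\frac1{2n}\cA'\cA(M)-\frac12\tr(M)I-M\Big\|\le C\sqrt k\,\delta_k\|M\| .
\]
\end{cor}

Suppose a method uses the data only through $\cH$ at explored parameters. By
part (i), its run is also a run on an RIP operator, and it inherits every
deterministic guarantee known for such operators. Part (ii) is the inequality
of Theorem~4 of \citet{lin2016}, now for matrices that depend on the batch.

Algorithm~\ref{alg} is singular value projection \citep{jain2010} with the SVD
replaced by a randomized power iteration \citep{halko2011}. Apart from the
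batch and its residuals it stores $O(kd)$ numbers. It has no truncation,
penalty or step size.

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE One batch $X,y$ and the rank $k$.
\STATE Set $w^{(0)}=0$ and $M^{(0)}=0$.
\FOR{$t=0,1,2,\dots$}
\STATE $e=(I-\frac1n\mathbf{1}\mathbf{1}^\top)(y-X^\top w^{(t)}-\cA(M^{(t)}))$.
\STATE $w^{(t+1)}=w^{(t)}+\frac1nXe$. Represent
$G=M^{(t)}+\frac1{2n}\cA'(e)$ implicitly.
\STATE Draw a standard Gaussian $\Omega\in\R^{d\times2k}$. Let $P$ be the
projector onto the range of $G^q\Omega$, where $q=\lceil C\log(n+t)\rceil$.
\STATE Form $M^{(t+1)}$ from $PGP$ by keeping its $k$ eigenvalues of largest
modulus.
\ENDFOR
\end{algorithmic}
\caption{Single-Batch gFM}\label{alg}
\end{algorithm}

\begin{thm}\label{thm:alg}
Let $\kappa=\|\theta^*\|/\sigma_k^*$. Suppose $n\ge Ckd\log^5(n\kappa)$ and
$d\ge C(k\log(n\kappa))^C$. With probability at least $1-2/n$, the iterates
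$\theta^{(t)}=(w^{(t)},M^{(t)})$ of Algorithm~\ref{alg} satisfy
\[
\|\theta^{(t)}-\theta^*\|\le2^{-t}\|\theta^*\|\qquad\text{for all }t\ge0 .
\]
\end{thm}

The sample size is nearly linear in $k$, polylogarithmic in $\kappa$ and
independent of the accuracy $\epsilon$. For comparison, the one-pass method
uses $\widetilde O(k^3d\log(1/\epsilon))$ instances. The leave-one-out analysis
of \citet{li2021} uses $\widetilde O(k^4d)$, for $w^*=0$ and $M^*\succeq0$.
Both bounds are polynomial in the condition number.

\section{Theoretical Analysis}

This section states the key tools and derives Theorems~\ref{thm:vector}
and~\ref{thm:matrix} and Corollary~\ref{cor:transfer} from them. The remaining
proofs are in the appendix.

The isometry can fail only through a few instances with very large
projections. The next two theorems rule these out. The first says that, instance by
instance, an explored subspace looks like a fixed one.

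\begin{thm}[Gaussian coupling]\label{thm:coupling}
In the setting of Theorem~\ref{thm:vector}, there are independent
$\zeta_1,\dots,\zeta_n\sim N(0,I_r)$ on an extension of the probability space
such that, with probability at least $1-n^{-2}$,
\[
\max_i\|V_r^\top x_i-\zeta_i\|\le C\sqrt{rdL^D/n}\le1 .
\]
\end{thm}

To prove it we show that the density of $X^\top V_t$ depends only on its
empirical moments of degree at most $2D$. A flow that preserves those moments
then bounds the law of one row by an explicit small tilt of the Gaussian. This
is a form of the equivalence of ensembles \citep{diaconis1988}. The use of the
other instances as noise is in the spirit of noiseless privacy
\citep{bhaskar2011}.

\begin{thm}[Incoherence]\label{thm:incoherence}
In the setting of Theorem~\ref{thm:matrix}, with probability at least
$1-n^{-2}$ we have $\max_{i,t}|x_i^\top v_t|\le C\sqrt L$.
\end{thm}

A matrix report can have far more than $n$ entries, so a different argument is
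needed. We integrate by parts along a vector field that preserves the report,
as in Malliavin calculus \citep{nualart2006}, and let only one block of
instances compensate. The error term is again a projection of $x_i$, on a
vector half as long that depends on the block. We reveal that block and repeat
with the next one.

Two lemmas turn these statements into isometries. The first is a simple version
of a decoupling bound of \citet{adamczak2010}.

\begin{lem}\label{lem:order}
Let $a_1,\dots,a_n$ be independent centered random vectors with
$\|\langle a_i,u\rangle\|_{\psi_1}\le C$ for all unit $u$. With probability at
least $1-n^{-3}$, for all unit $u$ and all $s$, the $s$-th largest of the
numbers $|\langle a_i,u\rangle|$ is at most $\max_i\|a_i\|/\sqrt s+CL$.
\end{lem}

Call a unit parameter $\theta$ \emph{$(B,K)$-spread} if, for every $s$, the
$s$-th largest of the numbers $|f_\theta(x_i)|$ is at most $B/\sqrt s+K$.

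\begin{lem}\label{lem:spread}
Fix $K\ge CL$ and $k$ with $n\ge kdL$. With probability at least $1-n^{-3}$ the
following holds. If $\theta$ is $(B,K)$-spread, $\theta'$ is $(B',K)$-spread,
$B\le B'$, and both have rank at most $k$, then
\[
|\langle\theta',(\cH-I)\theta\rangle|\le C\big(K\sqrt{kdL/n}+LBB'/n\big).
\]
\end{lem}

\begin{proof}[Proof of Theorems~\ref{thm:vector} and~\ref{thm:matrix}]
Apply Lemma~\ref{lem:order} to $\varphi(x_i)$. It shows that every unit
parameter is $(Cd,CL)$-spread.

Let $\theta=(V_rw_0,V_rM_0V_r^\top)$ be an explored unit parameter, and put
$\theta_0=(w_0,M_0)$. Then $f_\theta(x_i)=f_{\theta_0}(V_r^\top x_i)$. For
vector reports, Theorem~\ref{thm:coupling} gives
\[
|f_\theta(x_i)|\le|f_{\theta_0}(\zeta_i)|+2\|M_0\zeta_i\|+2
\le|f_{\theta_0}(\zeta_i)|+|f_{(0,M_0^2)}(\zeta_i)|+4 .
\]
Here $\|(0,M_0^2)\|\le1$, and $\max_i\|\varphi(\zeta_i)\|\le C(r+L)$ with
probability $1-n^{-3}$. Lemma~\ref{lem:order}, applied to $\varphi(\zeta_i)$,
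shows that $\theta$ is $(C(r+L),CL)$-spread. Lemma~\ref{lem:spread} and a union
bound over $k$ give Theorem~\ref{thm:vector}, since
$dL^2/n\le\sqrt{dL^3/n}$.

For matrix reports, Theorem~\ref{thm:incoherence} gives
$\|V_r^\top x_i\|^2\le CrL$. Hence $\theta$ is $(0,CrL)$-spread, and
Lemma~\ref{lem:spread} gives Theorem~\ref{thm:matrix}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
(i) Let $\mathcal V$ be the orthogonal projector onto the explored parameters,
and let $\Pi$ be the projector of $\R^n$ onto their image under $\cB$. Define
$\widetilde\cB\theta=(\Pi\cB\theta,\ \theta-\mathcal V\theta)$. For explored
$\theta$ and any $\theta'$ we have
$\langle\widetilde\cB\theta',\widetilde\cB\theta\rangle
=\langle\theta',\cH\theta\rangle$. For a unit $\theta'$ of rank at most $r$,
Eq.~\eqref{eq:rip} gives
\[
\|\Pi\cB\theta'\|=\sup_{\theta\text{ explored}}
\frac{\langle\theta',\cH\theta\rangle}{\|\cB\theta\|}
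=\|\mathcal V\theta'\|+O(\delta_r).
\]
Therefore $\|\widetilde\cB\theta'\|^2=1+O(\delta_r)$.

(ii) Let $\Sigma=XX^\top/n$. Then $\frac1{2n}\cA'\cA(M)$ is the matrix part of
$\cH(0,M)$ plus $\frac12\tr(M\Sigma)\Sigma$. By Eq.~\eqref{eq:rip} with
$\theta'=(0,uu^\top)$, the first term is within $\delta_k\|M\|_F$ of $M$. With
probability $1-1/n$ we have $\|\Sigma-I\|\le C\sqrt{d/n}$, and then the second
term is within $Ck\sqrt{d/n}\,\|M\|$ of $\frac12\tr(M)I$. Finally
$\sqrt{kd/n}\le\delta_k$.
\end{proof}

\subsection{Long Explorations}

The example after Theorem~\ref{thm:matrix} shows that a large subspace contains
a bad matrix. It does not show that an algorithm can find one. The next theorem
does, so some limit on $r$ is necessary even if we care only about the iterates.

\begin{thm}\label{thm:attack}
Let $C\le d\le n$. Put $r=C(n/d)^2L^{10}$ if $D=3$ and $r=C(n/d)L^9$ if
$D\ge4$, and suppose $r\le d$. There is an exploration of length at most $r$
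with vector reports that outputs an explored unit vector $u$ such that, with
probability at least $1/2$,
\[
\frac1n\|\cA(uu^\top)\|^2\ge\frac{c\,d^2}{nL^{14}} .
\]
\end{thm}

Up to logarithms this is the violation caused by $u=x_1/\|x_1\|$. The
construction multiplies two slices of the empirical moment tensor, a device
familiar from spectral tensor decomposition \citep{hopkins2016}.

Suppose $CdL^D\le n\le d^{1+c}$. For $D\ge4$, Theorems~\ref{thm:vector}
and~\ref{thm:attack} show that the length needed to find a violation is $n/d$
up to logarithms. For $D=3$ we only place it between $n/d$ and $(n/d)^2$.

\section{Conclusion}

The independence in CI-RIP can be replaced by a bound on the number of explored
directions. For matrix-vector algorithms the required batch size is $rd$ up to
logarithms, as it is for a fixed subspace. Algorithms that use whole moment
matrices pay a further polynomial factor in $r$. We have not optimized that
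factor or the exponent in the restriction $r\le d^c$. The exact length needed
to find a violation when $D=3$ is also left open.

\appendix

\section{Preliminary}

Let $\gamma$ denote the standard Gaussian measure and $\|\cdot\|_\gamma$ the
norm of $L^2(\gamma)$. Let $\cP_j$ be the space of polynomials of degree at
most $j$. For a scalar or vector valued $p\in\cP_j$ and $q\ge2$,
hypercontractivity gives
\begin{equation}\label{eq:hyper}
\|p\|_{L^q(\gamma)}\le(q-1)^{j/2}\|p\|_\gamma .
\end{equation}
In particular $\|f_\theta\|_{\psi_1}\le C\|\theta\|$. The Hermite expansion
gives $\|p-Ep\|_\gamma\le\|\nabla p\|_\gamma\le\sqrt j\|p\|_\gamma$. If $p$ has
at most $r$ variables, it also gives
\begin{equation}\label{eq:point}
\|p(z)\|\le C(r+\|z\|^2)^{j/2}\|p\|_\gamma .
\end{equation}

Bernstein's inequality says that a sum of $n$ independent centered variables of
$\psi_1$-norm at most $K$ exceeds $s$ in modulus with probability at most
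$2\exp(-c\min\{s^2/(nK^2),s/K\})$. An $a\times b$ standard Gaussian matrix has
norm at most $\sqrt a+\sqrt b+s$ with probability $1-e^{-s^2/2}$. If $a=b$, its
inverse has norm at most $s$ with probability $1-C\sqrt a/s$.

\begin{lem}\label{lem:smallball}
Let $p_a(x)$ be a polynomial of bounded degree in $(a,x)\in\R^m\times\R^d$, and
let $n\ge Cm$. With probability at least $1-e^{-cn}$, for every $a$ with
$\|p_a\|_\gamma=1$ there are at least $cn$ indices $i$ with
$|p_a(x_i)|\ge1/2$.
\end{lem}
\begin{proof}
By Eq.~\eqref{eq:hyper} and the Paley--Zygmund inequality, each of the sets
$\{p_a^2\ge1/4\}$ has measure at least $2c$. A class defined by one polynomial
inequality of bounded degree in $m$ parameters has VC dimension $O(m)$
\citep{goldberg1995}. Apply the VC inequality.
\end{proof}

Call an exploration \emph{finite} if $V_r$ takes finitely many values.

\begin{lem}\label{lem:finite}
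For every exploration there are finite explorations, with the same data, seed
and type of report, whose bases converge to $V_r$ in probability.
\end{lem}
\begin{proof}
Suppose this holds for $V_t$. The report is continuous in $(V,X)$, so the
reports also converge in probability. By Lusin's theorem, the Borel rule for
$v_{t+1}$ is a limit in probability, under the law of its true arguments, of
continuous functions. Apply such a function to the approximate arguments. Round
the result to a fine finite net of the unit sphere orthogonal to the
approximate $V_t$. A diagonal sequence proves the claim for $V_{t+1}$.
\end{proof}

The conclusions of Theorems~\ref{thm:coupling} and~\ref{thm:incoherence} are
stable under arbitrarily small changes of $V_r$, after enlarging $C$. So it
suffices to prove them for finite explorations, with failure probability
$n^{-2}/2$. We will use the following observation. For a \emph{fixed} matrix
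$V$, the event $\{V_t=V\}$ is determined by the seed and $R(V)$. This holds by
induction, because $R(V)$ contains the reports of all initial segments of $V$.

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:order}}

Let $m_s$ be the maximum of $\|\sum_{i\in I}\pm a_i\|$ over all signs and all
$|I|\le s$. Consider signed sums $A_1,A_2$ over two disjoint index sets of
total size at most $s$. There are at most $(5n)^s$ such pairs. Condition on
$A_2$, apply Bernstein's inequality and take a union bound. With probability
$1-n^{-3}$ we get $\langle A_1,A_2\rangle\le CsL\|A_2\|$ for all pairs and all
$s$. If $I$ is split uniformly at random, then
\[
\Big\|\sum_{i\in I}\pm a_i\Big\|^2
=\sum_{i\in I}\|a_i\|^2+4E_{\mathrm{split}}\langle A_1,A_2\rangle .
\]
Hence $m_s^2\le s\max_i\|a_i\|^2+CsL\,m_s$, and so
$m_s\le\sqrt s\max_i\|a_i\|+CsL$. The $s$-th largest
$|\langle a_i,u\rangle|$ is at most $m_s/s$. \qed

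\subsection{Proof of Lemma~\ref{lem:spread}}

Let $\bar f_\theta$ be $f_\theta$ clipped to $[-2K,2K]$. The product
$\bar f_\theta f_{\theta'}$ has $\psi_1$-norm at most $CK$. Its mean is within
$1/n$ of $\langle\theta,\theta'\rangle$, because $K\ge CL$. The unit parameters
of rank at most $k$ have an $n^{-C}$-net of size $e^{CkdL}$, and the averages
below are $n^{O(1)}$-Lipschitz in the parameters when $\max_i\|x_i\|\le n$.
Bernstein's inequality therefore gives, uniformly,
\[
\Big|\frac1n\sum_i\bar f_\theta(x_i)f_{\theta'}(x_i)
-\langle\theta,\theta'\rangle\Big|\le CK\sqrt{\frac{kdL}n},\qquad
\Big|\frac1n\sum_if_\theta(x_i)\Big|\le C\sqrt{\frac{kdL}n}.
\]
The second bound controls the centering in $\cH$.

It remains to undo the clipping. The $s$-th largest value of
$|f_\theta-\bar f_\theta|$ is at most $B/\sqrt s$, and it vanishes unless
$B/\sqrt s\ge K$. For such $s$, the $s$-th largest value of $|f_{\theta'}|$ is
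at most $2B'/\sqrt s$. By the rearrangement inequality,
\[
\sum_i|f_\theta-\bar f_\theta|(x_i)\,|f_{\theta'}(x_i)|
\le\sum_{s\le n}\frac{2BB'}s\le CLBB' . \qquad\qed
\]

\section{Proof of Theorem~\ref{thm:coupling}}

In this section $\Lambda$ denotes a quantity of the form $C(rL)^C$ that may
change from line to line. By the hypothesis on $d$, we may assume
$\Lambda\le c\sqrt d\le c\sqrt n$ at each of its finitely many occurrences.
Choosing the constants in this order, put
\[
\varepsilon=C\sqrt{d/n},\qquad
\nu=e(11L)^{D/2}\varepsilon\sqrt r,\qquad
R_0=C\sqrt{r+L},\qquad R_1=CR_0^D .
\]
The hypothesis on $n$ gives $\nu\le1/3$.

Call a map $\mu=(\mu_1,\dots,\mu_t)$ on $\R^t$ \emph{triangular} if $\mu_s$
depends only on the first $s-1$ variables. For such a map let
\[
H_\mu(z)=\tfrac12\|z-\mu(z)\|^2,\qquad
\rho_\mu=(2\pi)^{-t/2}e^{-H_\mu},\qquad
B_\mu=\{z:\|\mu(z)\|>\nu\}.
\]
The equation $z=\zeta+\mu(z)$ has a unique solution $z=\Phi_\mu(\zeta)$. If
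$\zeta\sim\gamma$, this solution has density $\rho_\mu$.

\subsection{The Tilted Gaussian}

\begin{lem}\label{lem:tilt}
Let $t\le r$, and let $\mu$ be triangular with $\mu_s\in\cP_D$ and
$\|\mu_s\|_\gamma\le\varepsilon$. Then $\rho_\mu(B_\mu)\le n^{-5}$.
\end{lem}
\begin{proof}
Let $\tilde\mu_s=\mu_s\mathbf 1\{\mu_1^2+\dots+\mu_s^2\le\nu^2\}$. This map is
triangular and $\|\tilde\mu\|\le\nu$ everywhere. Split $B_\mu$ according to the
first $s$ at which the partial sum exceeds $\nu^2$. The $s$-th piece depends on
the first $s-1$ variables, and on it their marginal densities under $\rho_\mu$
and $\rho_{\tilde\mu}$ agree. Hence
$\rho_\mu(B_\mu)=\rho_{\tilde\mu}(B_\mu)$. Next,
\[
\int\Big(\frac{d\rho_{\tilde\mu}}{d\gamma}\Big)^2d\gamma
=\int e^{\|\tilde\mu\|^2}\rho_{2\tilde\mu}\,dz\le e^{\nu^2}.
\]
Eq.~\eqref{eq:hyper} with $q=11L$ and Markov's inequality give
$\gamma(B_\mu)\le n^{-11}$. The Cauchy--Schwarz inequality finishes the proof.
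\end{proof}

\subsection{Moving One Row at Fixed Moments}

Let $F$ be the vector of nonconstant normalized Hermite polynomials of degree
at most $2D$ on $\R^t$. For $Z\in\R^{n\times t}$ with rows $z_i$, put
$S(Z)=\sum_iF(z_i)$. Let $\mu_s\in\cP_D$ be the least squares fit of column $s$
of $Z$ by a polynomial in the earlier columns. When the fits are unique, the
normal equations show that $\mu$ is a function of $S(Z)$. Call $Z$
\emph{regular} if
\begin{itemize}
\item[(R1)] $\max_i\|z_i\|\le R_1$;
\item[(R2)] for each $p\in\cP_{2D}$, at least $cn$ rows satisfy
$|p(z_i)|\ge\|p\|_\gamma/2$;
\item[(R3)] $\|\mu_s\|_\gamma\le\varepsilon$ for all $s\le t$;
\item[(R4)] $\big|\sum_i(\Delta f-\nabla f^\top\nabla H_\mu)(z_i)\big|
\le\Lambda\sqrt n\,\|f\|_\gamma$ for all $f\in\cP_{2D}$.
\end{itemize}
Condition (R2) makes the fits unique.

\begin{lem}\label{lem:flow}
Suppose $Z$ has a Lebesgue density of the form $\psi(S(Z))$. Then for each $i$,
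\[
\Pr(Z\text{ is regular and }z_i\in B_\mu)\le4n^{-5}.
\]
\end{lem}
\begin{proof}
Take $i=1$. Let $F'$ be the Jacobian matrix of $F$ and
$\Gamma=\sum_{j\ge2}F'(z_j)F'(z_j)^\top$. For $h\in\R^t$ with $\|h\|\le2R_1$,
consider the following smooth vector field on $\{\Gamma\succ0\}$:
\[
\dot z_1=h,\qquad \dot z_j=F'(z_j)^\top\lambda\quad(j\ge2),\qquad
\lambda=-\Gamma^{-1}F'(z_1)h .
\]
Along its flow $\dot S=F'(z_1)h+\Gamma\lambda=0$. Hence $\mu$ is constant along
the flow, and so is $\sum_iH_\mu(z_i)$, because $H_\mu\in\cP_{2D}$.

Start from a regular $Z$. Applying (R2) to the partial derivatives of the
polynomials $a^\top F$ gives $\Gamma\succeq cnI$. Suppose that $\|z_1\|\le3R_1$
and that every other row is within $n^{-1/2}$ of its starting point. By
Eq.~\eqref{eq:point}, $\Gamma$ has changed by at most $\Lambda\sqrt n$. So
$\|\Gamma^{-1}\|\le C/n$, $\|\lambda\|\le\Lambda/n$, and
$\|\dot z_j\|\le\Lambda/n<n^{-1/2}$ for $j\ge2$. The flow therefore exists and
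stays in this region up to time one. Throughout, (R4) holds for the sum over
$j\ge2$, with a larger $\Lambda$.

We now compute the divergence. The derivative of $\lambda$ in a coordinate of
$z_j$, $j\ge2$, is $-\Gamma^{-1}(\partial\Gamma)\lambda$, which has norm at
most $\Lambda/n^2$. With $f=\lambda^\top F$, the divergence is therefore
\begin{align*}
\sum_{j\ge2}\Delta f(z_j)+O(\Lambda/n)
&=\sum_{j\ge2}\dot z_j^\top\nabla H_\mu(z_j)+O(\Lambda/\sqrt n)\\
&=-h^\top\nabla H_\mu(z_1)+O(\Lambda/\sqrt n).
\end{align*}
The first equality is (R4), and the second is the conservation of
$\sum_iH_\mu(z_i)$. The time-one map $Z\mapsto Z'$ is injective. By Liouville's
formula its Jacobian determinant satisfies
\[
J_h(Z)\ge\tfrac12\,\rho_\mu(z_1+h)/\rho_\mu(z_1).
\]

Let $\mathcal Z$ be the set of regular $Z$ with $z_1\in B_\mu$. By
Lemma~\ref{lem:tilt}, $\rho_\mu$ gives mass at least $1/2$ to the ball of
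radius $R_1$ about the origin. Since $S(Z')=S(Z)$ and $z_1'=z_1+h$, a change of
variables gives
\begin{align*}
\tfrac12\Pr(\mathcal Z)
&\le\int_{\|h\|\le2R_1}\int_{\mathcal Z}\psi(S(Z))\,\rho_\mu(z_1+h)\,dZ\,dh\\
&\le2\int_{\|h\|\le2R_1}\int_{\mathcal Z}
\psi(S(Z))\,\rho_\mu(z_1)J_h(Z)\,dZ\,dh\\
&\le2\int\psi(S(Z'))\int(\rho_\mu\mathbf 1_{B_\mu})(z_1'-h)\,dh\,dZ' .
\end{align*}
In the last line $Z'$ ranges over the matrices whose fits are unique and obey
(R3). The inner integral is at most $n^{-5}$ by Lemma~\ref{lem:tilt}.
\end{proof}

\subsection{Proof of the Theorem}

Consider a finite exploration. Let $Z_t=X^\top V_t$, with columns $z^{(s)}$.

\paragraph{Step 1: the density of $Z_t$.}
Fix a value $V$ and condition on $X^\top V=Z$. The components of $R(V)$ along
$V$ and along the constant coordinate are moments of $Z$ of degree at most
$D+1\le2D$. The remaining components are the vectors
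$\sum_ig(z_i)(I-VV^\top)x_i$. They are jointly centered Gaussian, with
covariances $\sum_ig(z_i)g'(z_i)(I-VV^\top)$ for monomials $g,g'$. So the
conditional law of $R(V)$ depends only on $S(Z)$, and hence so does
$\Pr(V_t=V\mid X^\top V=Z)$. The Gaussian density of $X^\top V$ is also a
function of $S(Z)$. Summing over $V$ shows that Lemma~\ref{lem:flow} applies to
$Z_t$.

\paragraph{Step 2: Gaussian conditioning.}
Let $P_t$ be the projector of $\R^n$ onto
$\{(g(V_t^\top x_i))_i:g\in\cP_D\}$. Its rank is at most $\Lambda$. Reveal
$XP_0$, then $X^\top v_1$, then $XP_1$, then $X^\top v_2$, and so on. These
data determine the reports. We reveal $XP_t$ through the products $Xb_j$, where
$b_1,b_2,\dots$ is an orthonormal basis of the range of $P_t$ that is extended
as $t$ grows. At every stage, the part of $X$ orthogonal to all earlier left
and right queries is conditionally standard Gaussian.

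Complete each new projected Gaussian vector with independent noise. We obtain
independent vectors $\zeta^{(s)}\sim N(0,I_n)$ and $\omega_j\sim N(0,I_d)$,
each independent of the past, such that
\[
(I-P_{s-1})(z^{(s)}-\zeta^{(s)})=0,\qquad
(I-V_tV_t^\top)(Xb_j-\omega_j)=0,
\]
where $t$ is the time at which $b_j$ appears. If $t<s$, then $v_s\perp V_t$ and
so $b_j^\top z^{(s)}=\omega_j^\top v_s$. Hence, with probability $1-n^{-3}$,
for all $s$,
\begin{equation}\label{eq:proj}
\|P_{s-1}z^{(s)}\|\le\|[\omega_1,\omega_2,\dots]\|\le3\sqrt d,\qquad
\|P_{s-1}\zeta^{(s)}\|\le\Lambda .
\end{equation}

Let $\zeta_i$ be the $i$-th row of $[\zeta^{(1)},\dots,\zeta^{(r)}]$. With
probability $1-n^{-3}$ we have $\max_i\|\zeta_i\|\le R_0$. Apply
Lemma~\ref{lem:smallball} to the family $p(V^\top x)$, which has at most $2rd$
parameters $(p,V)$. With probability $1-n^{-3}$, every $Z_t$ satisfies (R2).

The vector $z^{(s)}-\zeta^{(s)}$ lies in the range of $P_{s-1}$. So it is the
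vector of values of some $\beta_s\in\cP_D$ in the first $s-1$ variables. The
values of $\mu_s$ form the vector $P_{s-1}z^{(s)}$, and those of
$\mu_s-\beta_s$ form $P_{s-1}\zeta^{(s)}$. By (R2) and Eq.~\eqref{eq:proj},
\begin{equation}\label{eq:beta}
z_i=\zeta_i+\beta(z_i),\qquad
\|\mu_s\|_\gamma,\|\beta_s\|_\gamma\le\varepsilon,\qquad
\|\mu_s-\beta_s\|_\gamma\le\Lambda/\sqrt n .
\end{equation}
In particular (R3) holds. Below, all vectors are restricted to their first $t$
coordinates.

\paragraph{Step 3: (R1) implies (R4).}
Let $\chi$ be a smooth cutoff with bounded derivatives that equals one on the
ball of radius $R_1$ and vanishes outside the ball of radius $2R_1$. Take any
triangular $\beta$ with $\beta_s\in\cP_D$ and $\|\beta_s\|_\gamma\le1$, and any
$f\in\cP_{2D}$ with $\|f\|_\gamma\le1$. Put
\[
\tau_{\beta,f}=\mathrm{div}(\chi\nabla f)-\chi\nabla f^\top\nabla H_\beta .
\]
This function is bounded by $\Lambda$. Integration by parts shows that it has
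mean zero under $\rho_\beta$.

The derivative of $\tau_{\beta,f}(\Phi_\beta(\zeta))$ in $(\beta,f)$ vanishes
unless $z=\Phi_\beta(\zeta)$ has norm at most $2R_1$. There
$\partial\Phi_\beta=(I-\beta'(z))^{-1}(\partial\beta)(z)$, and the Jacobian
matrix $\beta'(z)$ is nilpotent with norm at most $\Lambda$. So the dependence
on $(\beta,f)$ is $\Lambda^r$-Lipschitz, uniformly in $\zeta$. A net of mesh
$n^{-1}\Lambda^{-r}$ has at most $e^{\Lambda}$ points. By Hoeffding's
inequality, with probability $1-n^{-3}$,
\[
\Big|\sum_i\tau_{\beta,f}(\Phi_\beta(\zeta_i))\Big|\le\Lambda\sqrt n
\qquad\text{for all $t\le r$, all $\beta$ and all $f$.}
\]
Apply this to the $\beta$ of Eq.~\eqref{eq:beta}, for which
$\Phi_\beta(\zeta_i)=z_i$. Under (R1) the cutoff is inactive, and
$\|\nabla H_\mu(z_i)-\nabla H_\beta(z_i)\|\le\Lambda/\sqrt n$. This gives (R4).

\paragraph{Step 4: induction.}
By Step 1 and Lemma~\ref{lem:flow}, with probability $1-4n^{-3}$ no regular
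$Z_t$ has a row in $B_\mu$. Work on this event and on those of Steps 2 and 3.
Suppose that $\|z_i-\zeta_i\|\le2\nu$ for all $i$ in the first $t-1$
coordinates. Eqs.~\eqref{eq:point} and~\eqref{eq:beta} give
$|\beta_t(z_i)|\le CR_0^D$. So $Z_t$ satisfies (R1) and is therefore regular.
In the first $t$ coordinates we then have
\[
\|z_i-\zeta_i\|=\|\beta(z_i)\|\le\|\mu(z_i)\|+\Lambda/\sqrt n\le2\nu .
\]
The case $t=r$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:incoherence}}

Consider a finite exploration. Let $R_0=C_0\sqrt{rL}$, where the absolute
constant $C_0$ is chosen in Step 3. Fix $t<r$ and let $\mathcal G$ be the event
$\{\max_j\|V_t^\top x_j\|\le R_0\}$. This event is determined by the report. We
will show that, for each $i$,
\begin{equation}\label{eq:goal}
\Pr\big(\mathcal G,\ |x_i^\top v_{t+1}|>C_0\sqrt L\big)\le n^{-5}.
\end{equation}
The theorem then follows by induction on $t$ and a union bound.

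Take $i=1$. Choose $J=\lceil L\rceil$ disjoint blocks
$I_1,\dots,I_J\subset\{2,\dots,n\}$, each of size $n'=\lfloor(n-1)/J\rfloor$.
Let $\mathcal F_\ell$ be generated by the seed, $V_t$, $R(V_t)$ and all
instances in $I_1,\dots,I_{\ell-1}$. Let $q$ be the least even integer with
$q\ge L$. Define
\[
K_\ell=\sup\big\{\|\mathbf 1_{\mathcal G}\,u^\top x_1\|_{L^q}:\
u\text{ is $\mathcal F_\ell$-measurable},\ u\perp V_t,\ \|u\|\le1\big\}.
\]
Trivially $K_{J+1}\le2\sqrt d$. We bound $K_\ell$ in terms of $K_{\ell+1}$.

\paragraph{Step 1: estimates for one block.}
For a fixed $V$, let $\mathcal Q_V$ be the span of the products of a quadratic
polynomial in $z=V^\top x$ with an affine function of $x$. Its dimension is
$m\le Cr^2d$. Each $p\in\mathcal Q_V$ can be written as
$p(x)=a(z)+b(z)^\top x$ with $b(z)\perp V$, $a\in\cP_3$ and $b\in\cP_2$. Since
$\|p\|_\gamma^2=\|a\|_\gamma^2+\|b\|_\gamma^2$, Eq.~\eqref{eq:point} gives
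\begin{equation}\label{eq:ab}
|a(z)|,\ \|b(z)\|\le CR_0^3\|p\|_\gamma\qquad\text{when }\|z\|\le2R_0 .
\end{equation}
Let $\phi$ be a vector listing an orthonormal basis of $\mathcal Q_V$. For
$u\perp V$ put $\phi_j=\phi(x_j)$ and $\phi_j'=\partial_u\phi(x_j)$. Define
\[
\Gamma=\sum_{j\in I_\ell}\phi_j\phi_j^\top,\qquad
N=\sup_{u\perp V,\ \|u\|\le1}
\Big\|\sum_{j\in I_\ell}\big((u^\top x_j)\phi_j-\phi_j'\big)\Big\| .
\]
We claim that with probability $1-e^{-d}$, simultaneously for all $V$ with
$\max_j\|V^\top x_j\|\le R_0$,
\begin{equation}\label{eq:block}
\Gamma\succeq2cn'I,\qquad N\le N_0:=CR_0^3\sqrt{n'r^2dL}.
\end{equation}
The first bound follows from Lemma~\ref{lem:smallball} with $O(r^2d)$
parameters. For the second, fix $(V,u,p)$ with $\|p\|_\gamma=1$. Multiply
$(u^\top x)p-\partial_up$ by a Lipschitz cutoff in $z$ that equals one for
$\|z\|\le R_0$ and zero for $\|z\|\ge2R_0$. The result has mean zero given $z$,
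and its $\psi_1$-norm is at most $CR_0^3$ by Eq.~\eqref{eq:ab}. Apply
Bernstein's inequality on an $n^{-C}$-net of the triples $(V,u,p)$, which has
$e^{Cr^2dL}$ points. The sums are $n^{O(1)}$-Lipschitz in the triple when
$\|X\|_F\le n$, so the bound extends to all triples.

Let $\chi_0(s)=\min\{1,(s-1)_+\}$ and
$\chi=\chi_0(\lambda_{\min}(\Gamma)/(cn'))\,\chi_0(3-N/N_0)$. Then $\chi=1$
under Eq.~\eqref{eq:block}. Also $\chi=0$ unless $\Gamma\succeq cn'I$ and
$N\le2N_0$.

\paragraph{Step 2: a vector field that preserves the report.}
Fix $V$ and $u\perp V$ with $\|u\|\le1$. Let $W$ be the vector field
\[
\dot x_1=u,\qquad
\dot x_j=-(\phi_j^\top\Gamma^{-1}\phi_1)\,u\quad(j\in I_\ell),
\]
with all other instances at rest. It leaves $X^\top V$ unchanged. Every other
entry of $R(V)$ has the form $\sum_if(x_i)$ with $\partial_uf\in\mathcal Q_V$.
For $p\in\mathcal Q_V$ we have
$\sum_{j\in I_\ell}p(x_j)\phi_j^\top\Gamma^{-1}\phi_1=p(x_1)$. Hence $W$
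preserves $R(V)$.

Direct differentiation shows that
$\sum_jx_j^\top\dot x_j-\mathrm{div}\,W=u^\top x_1-\vartheta^\top\phi_1$, where
\[
\vartheta=\Gamma^{-1}\sum_{j\in I_\ell}\Big((u^\top x_j)\phi_j-\phi_j'
+(\phi_j^\top\Gamma^{-1}\phi_j')\phi_j
+(\phi_j^\top\Gamma^{-1}\phi_j)\phi_j'\Big).
\]
The vector $\vartheta$ depends only on $V$, $u$ and the block $I_\ell$. Suppose
that $\chi>0$ and that $\mathcal G$ holds. Then $\|\phi_j'\|\le CR_0^3$ by
Eq.~\eqref{eq:ab}. Moreover $\sum_j\phi_j^\top\Gamma^{-1}\phi_j=m$ and
$\sum_j\|\Gamma^{-1}\phi_j\|^2\le m\|\Gamma^{-1}\|$. Therefore
$\|\vartheta\|\le C(N_0+R_0^3m)/n'\le CN_0/n'$. Using Eq.~\eqref{eq:ab} again,
on $\mathcal G$ we can write
\begin{equation}\label{eq:half}
\chi\,\vartheta^\top\phi_1=a+b^\top x_1,\qquad b\perp V,\qquad
|a|,\|b\|\le C(rL)^4\sqrt{d/n}\le\tfrac12 .
\end{equation}
Here $a$ and $b$ depend only on $V$, $u$, $V^\top x_1$ and the block $I_\ell$.

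\paragraph{Step 3: the recursion.}
Put $\xi=u^\top x_1$. Let $Y$ consist of the seed, $R(V)$ and the instances in
the earlier blocks. The field $W$ annihilates smooth functions of $Y$. So
Gaussian integration by parts gives
\[
E\big[\chi\xi^{q-1}(\xi-\vartheta^\top\phi_1)\mid Y\big]
=E\big[(q-1)\|u\|^2\chi\xi^{q-2}+\xi^{q-1}W\chi\mid Y\big].
\]
All terms are integrable, since $\Gamma^{-1}$ is bounded on the support of
$\chi$. Both sides are polynomials in $u$, so the identity remains true when
$u$ is a function of $Y$. The event $\mathcal G\cap\{V_t=V\}$ is determined by
$Y$, and on it every $\mathcal F_\ell$-measurable $u$ is a function of $Y$.
Multiply by the indicator of this event, take expectations and sum over $V$.

The terms $(1-\chi)\xi^q$ and $\xi^{q-1}W\chi$ are bounded by
$(n+\|X\|_F)^{q+C}$. On $\mathcal G$ they vanish almost surely outside an event
of probability $e^{-d}$. Their total contribution is thus at most
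$e^{-d/2}n^{Cq}\le1$, because $d\ge CL^2$. In Eq.~\eqref{eq:half} the vector
$2b$ is admissible for $K_{\ell+1}$. With
$K=\|\mathbf 1_{\mathcal G}\xi\|_{L^q}$, H\"older's inequality gives
\[
K^q\le(q-1)K^{q-2}+1+\tfrac12K^{q-1}(1+K_{\ell+1}).
\]
Hence $K_\ell\le\sqrt q+\frac12(1+K_{\ell+1})$. Iterating,
\[
K_1\le2\sqrt q+1+2^{1-J}\sqrt d\le2\sqrt q+3 .
\]
Choose $C_0$ so that $C_0\sqrt L\ge e^5(2\sqrt q+3)$. Markov's inequality with
$u=v_{t+1}$ gives Eq.~\eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:alg}}

Let $\Delta_t=\theta^*-\theta^{(t)}$ and $(a,E)=(\cH-I)\Delta_t$. Then
$w^{(t+1)}=w^*+a$ and $G=M^*+E$. Let $P^*$ be the projector onto the range of
$M^*$.

\paragraph{The power iteration.}
Put $\sigma=\sigma_{2k+1}(G)$. In an eigenbasis of $G$ ordered by modulus,
split $\Omega$ into its first $2k$ rows $\Omega_1$ and the remaining rows
$\Omega_2$. With probability $1-(n+t)^{-3}$ we have
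$1+\|\Omega_1^{-1}\|\|\Omega_2\|\le2^q$. These failure probabilities sum to at
most $Cn^{-2}$.

Let $u$ be a unit vector with $Pu=0$. Then $\Omega^\top G^qu=0$. The last
$d-2k$ coordinates of $G^qu$ have norm at most $\sigma^q$, and so
$\|G^qu\|\le(2\sigma)^q$. Jensen's inequality gives $\|Gu\|^q\le\|G^qu\|$.
Therefore
\begin{equation}\label{eq:power}
\|(I-P)G^q\|\le(2\sigma)^q,\qquad\|(I-P)G\|\le2\sigma .
\end{equation}
Let $\epsilon$ be the Frobenius norm of a best rank-$2k$ approximation of $E$.
By Weyl's inequality, $\sigma\le\sigma_{k+1}(E)\le\epsilon/\sqrt k$. Thus
$\|(I-P)M^*\|_F=\|(I-P)(G-E)P^*\|_F\le3\epsilon$. It follows that
$\|PGP-M^*\|_F\le7\epsilon$, and hence
\begin{equation}\label{eq:14}
\|M^{(t+1)}-M^*\|_F\le14\epsilon .
\end{equation}

\paragraph{The first $T=\lceil C_1\log_2(n\kappa)\rceil$ steps.}
Explore $\theta^*$, and in each step explore $w^{(t+1)}$ and the columns of
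$\Omega,G\Omega,\dots,G^q\Omega$. Pad with arbitrary directions when a vector
is already in the span. This is an exploration with vector reports, $D=3$ and
$r\le Ck\log^2(n\kappa)$. Theorem~\ref{thm:vector} applies with
$\delta_{2k}\le1/28$. By duality, Eq.~\eqref{eq:rip} says that
$\|a\|^2+2\epsilon^2\le\delta_{2k}^2\|\Delta_t\|^2$. With Eq.~\eqref{eq:14}
this gives $\|\Delta_{t+1}\|\le\|\Delta_t\|/2$ for $t<T$. Hence
$\|\Delta_T\|\le n^{-C_1}\sigma_k^*$.

\paragraph{The remaining steps.}
Let $\cT$ be the projector onto the tangent space
$\{(w,M):(I-P^*)M(I-P^*)=0\}$, whose elements have rank at most $2k$. With
probability $1-n^{-3}$ we have $\|\cH\|\le n^3$ and
$\max_i\|\cT\varphi(x_i)\|^2\le Cd(k+L)$. Apply Lemma~\ref{lem:order} to
$\cT\varphi(x_i)$, and then Lemma~\ref{lem:spread} with
$B=B'=C\sqrt{d(k+L)}$. We obtain $\|\cT(\cH-I)\cT\|\le1/4$.

Suppose $\|\Delta_t\|\le n^{-C_1}\sigma_k^*$. Write $\approx$ for equality up
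to an error of norm $n^C\|\Delta_t\|^2/\sigma_k^*$, where $C$ does not depend
on $C_1$. We have $\|E\|_F\le n^C\|\Delta_t\|$, and Eq.~\eqref{eq:14} still
holds. Consider a matrix $M$ of rank at most $k$ within $\eta\le\sigma_k^*/2$
of $M^*$. The Schur complement formula gives
$\|(I-P^*)M(I-P^*)\|\le2\eta^2/\sigma_k^*$. Hence
$\Delta_t\approx\cT\Delta_t$ and $\Delta_{t+1}\approx\cT\Delta_{t+1}$.

Let $P_+$ and $P_G$ be the projectors onto the leading $k$ singular vectors of
$M^{(t+1)}$ and $G$. By Wedin's theorem both are within
$n^C\|\Delta_t\|/\sigma_k^*$ of $P^*$. The matrices $G-M^{(t+1)}$ and $(I-P)G$
have norm at most $n^C\|\Delta_t\|$. So
\[
(G-M^{(t+1)})P^*\approx(G-M^{(t+1)})P_+=(I-P)GP_+\approx(I-P)GP_G\approx0 .
\]
The last step uses Eq.~\eqref{eq:power}, which gives
$\|(I-P)GP_G\|\le(2\|E\|)^q(\sigma_k^*/2)^{1-q}$. Thus the tangent part of
$G-M^{(t+1)}$ is negligible, and
$\Delta_{t+1}\approx-\cT(\cH-I)\cT\Delta_t$. For large $C_1$ we conclude that
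$\|\Delta_{t+1}\|\le\|\Delta_t\|/2$. Induction completes the proof. \qed

\section{Proof of Theorem~\ref{thm:attack}}

Let $c_0=E[g^2\log g^2]>0$ for $g\sim N(0,1)$, and let
$J=\lceil2L/c_0\rceil+1$. Choose $3J+1$ disjoint blocks of
$d'=\lfloor d/(3J+1)\rfloor$ rows of $X$, and put $\alpha=n/d'$. Let
$N=\lceil\alpha^2L^7\rceil$ if $D=3$ and $N=\lceil\alpha L^7\rceil$ if $D\ge4$.
The hypothesis $r\le d$ gives $N<d'$. We maintain a vector $p\in\R^n$ whose
entries are the values of a known quadratic polynomial in the explored
coordinates. Initially $p=\mathbf 1$.

\paragraph{One round.}
Take three unused blocks. From the first, explore $N+1$ coordinate directions,
and call the corresponding rows $g,\eta_1,\dots,\eta_N\in\R^n$. Call the other
two blocks $Y$ and $Y'$, and put $W=Y^\top Y/d'$ and $W'=Y'^\top Y'/d'$. If
$b\in\R^n$ lists the values of a known polynomial of degree at most $D$, then
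the report gives $Yb$. After exploring that vector, $Wb$ lists the values of a
known linear form. So, with $\circ$ the entrywise product, we may replace $p$
by
\begin{align*}
p_+&=\frac1N\sum_a\big(W(p\circ\eta_a)\big)\circ\big(W'(g\circ\eta_a)\big)
&&\text{if }D=3,\\
p_+&=\frac1N\sum_a\big(W(p\circ g\circ\eta_a)\big)\circ\eta_a
&&\text{if }D\ge4 .
\end{align*}
A round uses at most $3N+1$ directions.

We have $EW_{ii}=1$, $\mathrm{Var}\,W_{ii}=2/d'$, and $EW_{ij}^2=1/d'$ for
$i\ne j$. Let $D=3$. Given $p,g,W,W'$, the $i$-th entry of $p_+$ has mean
$\sum_jW_{ij}W'_{ij}p_jg_j$. Its variance is at most
$\frac2N(\sum_jW_{ij}^2p_j^2)(\sum_jW_{ij}'^2g_j^2)$. Averaging over $g,W,W'$
and summing over $i$,
\[
E\big[\|p_+-p\circ g\|^2\mid p\big]
\le\Big(\frac8{d'}+\frac n{d'^2}+\frac{2(3+\alpha)^2}N\Big)\|p\|^2
\le CL^{-7}\|p\|^2 .
\]
For $D\ge4$ the mean is $W_{ii}p_ig_i$ and the variance is at most
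$\frac2N\sum_jW_{ij}^2p_j^2g_j^2$. The factor in parentheses becomes
$2/d'+2(3+\alpha)/N$, and the same final bound holds. In both cases
$\|p_+-p\circ g\|\le L^{-2}\|p\|$ with probability $1-CL^{-3}$.

\paragraph{The entropy decreases.}
Put $\pi_i=p_i^2/\|p\|^2$ and $h(p)=\sum_i\pi_i\log(1/\pi_i)\in[0,L]$. Suppose
$\max_i\pi_i\le L^{-6}$. The sums
\[
S_0=\sum_i\pi_ig_i^2,\qquad S_1=\sum_i\pi_ig_i^2\log(1/\pi_i),\qquad
S_2=\sum_i\pi_ig_i^2\log g_i^2
\]
have means $1$, $h(p)$ and $c_0$. Their variances are $O(L^{-6})$, $O(L^{-4})$
and $O(L^{-6})$. By Chebyshev's inequality, with probability $1-CL^{-2}$ we
have $|S_0-1|\le L^{-2}$ and
\[
h(p\circ g)=(S_1-S_2)/S_0+\log S_0=h(p)-c_0+O(1/L).
\]
The distributions defined by $p_+$ and $p\circ g$ are then within $O(L^{-2})$
in total variation. By the standard continuity bound for entropy on $n$ points,
their entropies differ by $O(1/L)$. Hence $h(p_+)\le h(p)-c_0/2$. This cannot
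happen $J$ times in a row. So with probability $1-C/L$, one of the vectors $p$
produced has a coordinate with $\pi_i>L^{-6}$.

\paragraph{The output.}
Let $Y$ be the last block, with columns $Y_j$. For each vector $p$ produced,
explore $u=Yp/\|Yp\|$, padded with zeros. Given $p$, the vectors $Y_i$ and
$Yp/\|p\|$ are standard Gaussian with correlation $\pm\sqrt{\pi_i}$. For the
pair $(p,i)$ found above, since $d'\ge L^7$, with probability at least $0.9$ we
have
\[
|x_i^\top u|\ge\tfrac12\sqrt{\pi_id'}-C\ge c\sqrt{d/L^7}.
\]
The report gives $\|\cA(uu^\top)\|^2=\sum_j(x_j^\top u)^4$ for each candidate,
and we output the one for which it is largest. The total length is
$O(JN)\le r$. \qed

\end{document}
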